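# Few Passes or Polynomial Time: Exact Working Set Algorithms for Piecewise Linear Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Working set algorithms simplify a problem by dropping constraints or by replacing piecewise losses with linear functions. For constraints, Clarkson's algorithm finds the exact solution in polynomial time, with small working sets and a number of passes that does not depend on the numerical data. We ask whether piecewise linear losses, such as the hinge loss, admit the same guarantee. For $m$ examples in dimension $n$, we give a working set algorithm that stores about $m^\delta$ examples and terminates exactly after $O(n^{1/\delta+3}\log^5 m)$ passes. Choosing its working sets takes time exponential in $n$. We then show that superpolynomial time is unavoidable, assuming that learning parity with noise over large fields is hard even given a statistical zero knowledge oracle. Under this assumption, every polynomial-time algorithm that trains a support vector machine exactly while storing $m^{1-\gamma}$ examples needs more than $m^{\gamma/18}$ passes, even in dimension $m^\varepsilon$ for arbitrarily small $\varepsilon$. A similar bound applies to safe screening.

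## 1 Introduction

Large training problems often become small once we know something about their solutions. An inactive constraint can be deleted. A hinge loss whose example lies off the margin can be replaced by a linear function, and all such functions merge into one. Working set algorithms guess this structure, solve the resulting subproblem, and read the data again to improve the guess.

Johnson and Guestrin (2018) placed constraints and piecewise losses in one framework. Their algorithm, BlitzWS, reduces a suboptimality gap by a chosen factor in each iteration. This guarantee does not bound the size of the working set, which may contain every example. One would like to guarantee small working sets and few iterations together.

For constraints, this is possible. Given $m$ linear constraints in dimension $n$, the algorithm of Clarkson (1995) finds the exact solution after $O(n\log m)$ subproblems, each of size $\mathrm{poly}(n,\log m)$. No margin, condition number, or bit length enters these bounds. We ask whether this theorem extends to the piecewise linear losses in Johnson and Guestrin's framework.

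The answer depends on how much time we may spend choosing working sets. We first give an algorithm, VoteWS, whose pass count is polynomial in $n$ and $\log m$ and independent of the numerical data. Its selection rule takes exponential time. We then prove a conditional lower bound, according to which polynomial-time algorithms need polynomially many passes *in $m$*. The bound covers every algorithm that reads the data in passes, whether or not it uses working sets.

| Problem | Examples stored | Passes | Time |
|---|---|---|---|
| Constraints (Clarkson) | $\mathrm{poly}(n,\log m)$ | $O(n\log m)$ | polynomial |
| Losses (Theorem 3.4) | $m^\delta\,\mathrm{poly}(n,\log m)$ | $O(n^{1/\delta+3}\log^5 m)$ | exponential in $n$ |
| Losses, $n\le m^\varepsilon$ (Theorem 4.2) | $m^{1-\gamma}$ | more than $m^{\gamma/18}$ | any polynomial |

For example, suppose that $m^{3/4}$ examples fit in memory and $n=m^\varepsilon$ with $\varepsilon$ small. Then $m^{O(\varepsilon)}$ passes suffice, but polynomial-time algorithms need $m^{1/72}$. Exact SVM training can therefore be done in polynomial time, or in few passes, but not both.

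The lower bound rests on a cryptographic assumption that is stronger than the usual hardness of learning parity with noise (§4.1). Its instances also use long numbers, so it concerns worst-case guarantees and not typical data.

We define the model in §2 and introduce VoteWS in §3. We give the lower bound in §4, apply it to safe screening in §5, and conclude in §6. Proofs appear in the appendices.

## 2 Counting passes for piecewise problems

### 2.1 Problem formulation

We consider the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=\tfrac12\|x\|^2+\sum_{i=1}^m\phi_i(x), \tag{P}
$$
where each $\phi_i$ is the maximum of two affine functions. We write $x^\star$ for the solution and $f^\star$ for $f(x^\star)$. Regularized quantile regression has this form. So does the support vector machine,
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12\|x\|^2+C\sum_{i=1}^m\big(1-\langle a_i,x\rangle\big)_+ , \tag{PSVM}
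$$
in which we have absorbed the labels into the vectors $a_i$.

All coefficients are *$B$-bit numbers*, meaning multiples of $2^{-B}$ of magnitude at most $2^B$. We assume $n\le m$.

### 2.2 Passes, capacity, and time

A *pass* reads the examples in a fixed order. An algorithm has *capacity* $k$ if it carries at most $knB$ bits from one example to the next. This is enough, up to a constant factor, to hold $k$ examples. Scratch space is not charged, and the output is computed from the final state.

An algorithm *solves* (P) if it returns $x^\star$ with probability at least $2/3$. It runs in *polynomial time* if it takes $\mathrm{poly}(m,n,B)$ steps. "With high probability" means with probability $1-m^{-c}$, for any desired constant $c$.

In this model, a working set algorithm forms a subproblem during a pass and then solves it in memory. Our lower bound also allows each example to keep a private record, such as a dual variable, that may be read and updated whenever the example is visited.

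### 2.3 The benchmark for constraints

We use the following result both as a point of comparison and as a subroutine.

**Theorem 2.1** (Clarkson, 1995; Assadi et al., 2019, Theorem 1). *Consider minimizing a convex function held in memory, subject to $m$ linear constraints in $O(n)$ variables. Assume every subset of the constraints yields a unique minimizer. With high probability, the solution can be found in $O(n\log m)$ passes while storing $\mathrm{poly}(n,\log m)$ constraints.*

For the hard-margin SVM and the dual of the lasso, this algorithm runs in polynomial time. It does not apply to (P), because rewriting the losses as constraints introduces $m$ new variables.

## 3 VoteWS working set algorithm

Constants in this section may depend on $\delta$.

### 3.1 Overview of VoteWS

Each $\phi_i$ is an affine function plus $|r_i|$, where $r_i$ is also affine. After one pass to sum the affine parts, we can write $f=\psi+\sum_i|r_i|$ with $\psi$ quadratic and held in memory.

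A *guess* consists of a working set $W$ and a sign $\sigma_i\in\{-1,+1\}$ for each $i\notin W$. As in BlitzWS, a guess defines a relaxed objective
$$
g(x)=\psi(x)+\sum_{i\in W}|r_i(x)|+\sum_{i\notin W}\sigma_i r_i(x). \tag{1}
$$

VoteWS maintains candidate regions for the solution and lets them vote on the signs. Terms on which the candidates cannot decide enter the working set. The algorithm then either solves (P) or finds signs that are wrong, and it discards the candidates that voted for them.

### 3.2 Finding wrong signs without knowing the solution

Some $r_i$ vanish at $x^\star$, so we first fix what a wrong sign means.

**Lemma 3.1** (Reference signs). *There exist $u\in[-1,1]^m$ and $x^\sharp\in\mathbb R^n$ such that $\operatorname{sign} r_i(x^\sharp)=\operatorname{sign}u_i$ for all $i$, and $\psi(x)+\sum_i u_ir_i(x)\ge f^\star$ for all $x$.*

We call $i\notin W$ a *mistake* if $\sigma_ir_i(x^\sharp)<0$. A sign violated by the minimizer of (1) need not be a mistake. Nevertheless, a short sequence of penalized subproblems identifies terms that are mostly mistakes.

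**Lemma 3.2** (Finding mistakes). *Fix $\eta\in(0,1/4)$. Suppose $W$ is in memory, and each $\sigma_i$ can be computed from the memory and term $i$. Using $O(n^3\log^4m)$ passes and $\mathrm{poly}(n,\log m)$ additional capacity, we can, with high probability, return either $x^\star$ or a distribution $\pi$ on $[m]\setminus W$ under which mistakes have probability at least $1-4\eta$. The unnormalized weight of $i$ can be computed from the memory and term $i$.*

We prove these lemmas in Appendices A and B.

### 3.3 Candidate regions

We view each $r_i$ as a linear function of $(x,1)\in\mathbb R^{n+1}$. We say $r_i$ *crosses* a cone if it takes both positive and negative values there. A cone *endorses* $\sigma_i$ if $\sigma_ir_i\ge0$ throughout the cone.

**Lemma 3.3** (Candidates from a sample). *Let $U\subseteq[m]$ and $\nu\in(0,1)$. A uniform sample of $s=O(\nu^{-1}n^2\log m)$ terms from $U$ determines at most $(4(s+n+1))^{n+1}$ cones that cover $\mathbb R^{n+1}$. With high probability, at most $\nu|U|$ terms of $U$ cross any one of these cones.*

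This is a standard consequence of random sampling. We include a proof in Appendix C.

### 3.4 VoteWS definition and convergence guarantee

Let $L=\lfloor1/\delta\rfloor$, $\zeta=\delta-\frac1{L+1}$, and $\eta=\frac1{100L}$. VoteWS maintains nested sets $[m]=U_0\supseteq U_1\supseteq\dots\supseteq U_L=W$. Each level $\ell<L$ has a set $V_\ell$ of surviving candidates and an earlier snapshot $A_\ell\supseteq V_\ell$. The snapshot determines the next set:
$$
U_{\ell+1}=\Big\{i\in U_\ell : r_i\text{ crosses more than }\tfrac{|A_\ell|}{2m^\zeta}\text{ members of }A_\ell\Big\}. \tag{2}
$$
To *build* level $\ell$, we apply Lemma 3.3 to $U_\ell$ with $\nu=m^{-\delta}/2$. We set both $V_\ell$ and $A_\ell$ to the resulting family.

> **Algorithm 1** (VoteWS). Build levels $0,\dots,L-1$, and read $W=U_L$ into memory. Then repeat:
>
> 1. For each $\ell$ and each $i\in U_\ell\setminus U_{\ell+1}$, let $\sigma_i$ be the sign endorsed by more members of $V_\ell$. Break ties by a fixed rule.
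> 2. Apply Lemma 3.2. If it returns $x^\star$, stop.
> 3. Choose $\ell$ to maximize $\pi(U_\ell\setminus U_{\ell+1})$. Draw $\Theta(\log m)$ terms from $\pi$ conditioned on this set.
> 4. Delete from $V_\ell$ every candidate that endorses more than $1/8$ of the drawn signs.
> 5. If $|V_\ell|<|A_\ell|/m^\zeta$, set $A_\ell\gets V_\ell$, rebuild the deeper levels, and read the new $W$.

Only $W$, the samples, and the drawn terms with their signs are stored. Everything else is recomputed from these when a term is read.

**Theorem 3.4** (Exact convergence of VoteWS). *Fix $\delta\in(0,1)$. With high probability, VoteWS solves (P) using $O(n^{1/\delta+3}\log^5m)$ passes and capacity $m^\delta\,\mathrm{poly}(n,\log m)$.*

We prove Theorem 3.4 in Appendix D.

### 3.5 Bottleneck of VoteWS

Evaluating (2) and counting votes require enumerating $m^{O(n)}$ candidates. All other steps take polynomial time. The enumeration needs only polynomial space, so if $\mathrm P=\mathrm{PSPACE}$, then VoteWS has a polynomial-time implementation. An unconditional version of the lower bound in §4 would therefore separate these two classes.

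### 3.6 Relation to prior algorithms

In one dimension, (P) is closely related to selection, whose pass complexity was studied by Munro and Paterson (1980). In fixed dimension, related problems can be solved in time linear or nearly linear in $m$, with exponential dependence on $n$ (Zemel, 1984; Megiddo and Tamir, 1993; Bern and Eppstein, 2001).

For linear programs, Chan and Chen (2007) and Assadi et al. (2019) give exact multi-pass algorithms. Cutting plane methods, the interior point method of Liu et al. (2023), and the sketches of Çekirge et al. (2025) have pass counts that grow with the required precision. We know of no published algorithm for (P) with capacity $m^\delta$ whose pass count is polynomial in $n$ and $\log m$ and independent of $B$.

VoteWS borrows several ideas. The vote is the halving algorithm (Angluin, 1988; Littlestone, 1988). The candidates follow Clarkson (1987) and resemble the halfspace containers of Braverman et al. (2021). Drawing exact conclusions from approximate solutions goes back to Tardos (1986). The proof of Lemma 3.2 also uses precision sampling (Andoni et al., 2011) and barycentric spanners (Awerbuch and Kleinberg, 2004).

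## 4 A lower bound for polynomial-time algorithms

### 4.1 Assumption and statement

We use learning parity with noise (LPN) over large prime fields (Ishai et al., 2009; Jain et al., 2021). Given a uniform secret $s\in\mathbb F_Q^\lambda$, an *LPN sample* is a pair $(a,\langle a,s\rangle+e)$. Here $a$ is uniform in $\mathbb F_Q^\lambda$. The noise $e$ is uniform in $\mathbb F_Q$ with probability $1/\log^2\lambda$, and zero otherwise.

A *statistical difference oracle* receives two circuits that sample distributions. It must answer "far" if their total variation distance is at least $2/3$, and "close" if the distance is at most $1/3$. This problem is complete for statistical zero knowledge (Sahai and Vadhan, 2003).

**Assumption 4.1.** *There is a statistical difference oracle for which the following holds. For every constant $c$ and every sequence of primes $Q\in[\lambda,2^{\lambda^c}]$, polynomial-size circuits with this oracle distinguish $\lambda^c$ LPN samples from uniform pairs with only negligible advantage.*

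From now on, "indistinguishable" refers to such circuits. We know of no attack that benefits from the oracle at this noise rate. The known one, for the binary field, requires the far smaller rate $\log^2\lambda/\lambda$ (Brakerski et al., 2019).

**Theorem 4.2** (Pass lower bound for polynomial-time algorithms). *Suppose Assumption 4.1 holds, and fix $\gamma,\varepsilon\in(0,1)$. No polynomial-time algorithm with capacity $m^{1-\gamma}$ solves, in $m^{\gamma/18}$ passes, all sufficiently large instances of (PSVM) with $n\le m^\varepsilon$ and $B\le m^{\gamma/8}$.*

### 4.2 Overview of the construction

We make the solution encode a long sequence of pointers, where each pointer selects a table entry that contains later pointers. The tables do not fit in memory, so a pass should advance only one step along the sequence.

The difficulty is that there are far more pointers than coordinates. We must store many pointers as successive digits of one coordinate. An example that reads a late pointer has to subtract the earlier digits, and so its offset reveals them.

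We solve this by encrypting the offsets, with keys stored in other coordinates of the solution. An example can only evaluate an affine function, so decryption must be linear over the reals.

### 4.3 Encryption with linear decryption

Ordinary LPN encryption (Gilbert et al., 2008) has linear decryption modulo $Q$. Over the integers, it leaves a quotient to be accounted for. We make this quotient about half as long as the message, encrypt it in turn, and repeat until we can list all of its possible values.

**Lemma 4.3** (Linear decryption up to a short list). *Let $\lambda^3\le M\le2^{\mathrm{poly}(\lambda)}$. There is a polynomial-size encryption scheme with keys $\omega\in\mathbb Z^d$, where $d=O(\lambda\log\lambda)$. It maps an integer $\mu$ with $|\mu|<M$ to a vector $c\in\mathbb Z^d$ and a set $Z$ of $36\lambda^2$ integers, such that:*

1. *Each encryption uses $O(\log\lambda)$ fresh noise terms. If they all vanish, then $\mu-\langle c,\omega\rangle\in Z$.*
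2. *All integers involved have $O(\log M+\log^2\lambda)$ bits.*
3. *Under a random key, the encryptions of any two message sequences of the same polynomial length are indistinguishable.*

We prove Lemma 4.3 in Appendix E.

### 4.4 Packing many pointers into few coordinates

A *probe* is a pair $(w_t,O_t)$, consisting of an integer vector and a short list of integers. The next lemma hides $b^D$ pointers in roughly $b\lambda$ coordinates, with one probe to read each pointer.

**Lemma 4.4** (Probes). *Fix $D\ge1$. Let $b$ and $N$ be powers of two between $\lambda$ and $\mathrm{poly}(\lambda)$, and let $T=b^D$. A polynomial-size sampler maps pointers $k\in[N]^T$ to a point $x^\circ\in\mathbb R^{n_0}$, probes $(w_t,O_t)_{t\le T}$, and integers $(y_t)_{t\le T}$, such that:*

1. *We have $n_0=O(b\lambda\log\lambda)$ and $|O_t|\le J:=(36\lambda^2)^D$. All entries are $\beta$-bit numbers, with $\beta=O(T\log\lambda)$.*
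2. *For all $t$, we have $|\langle w_t,x^\circ\rangle-(2Ny_t+k_t)|\le1/100$.*
3. *Call probe $t$ live if $y_t\in O_t$. There are $T$ independent events of probability $1-o(1)$, the $t$th of which implies that probe $t$ is live.*
4. *Let $\mathrm{View}_r(k)$ consist of all probes together with $y_1,\dots,y_r$. If $k$ and $k'$ agree in their first $r$ entries, then $\mathrm{View}_r(k)$ and $\mathrm{View}_r(k')$ are indistinguishable.*

We prove Lemma 4.4 in Appendix F.

### 4.5 From probes to a support vector machine

Set $D=\lceil4/\varepsilon\rceil$, let $b$ be a large power of two, and define
$$
T=b^D,\qquad \lambda=\lceil b^{1/12}\rceil,\qquad m=\lceil T^{17/\gamma}\rceil .
$$
Let $N$ and $R$ be the smallest powers of two with $N\ge m^{1-\gamma}T^{15}$ and $R\ge10\ln T$. All of these quantities are polynomial in $\lambda$, and $J=O(T^{1/6})$.

We draw $k$ uniformly and apply Lemma 4.4. We divide the probes, in order, into $H=T/R$ *blocks* of size $R$. Block $i$ has weight $\theta^i$, where $1/\theta$ is the smallest power of two exceeding $1000RJNn_04^\beta$.

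**Positions.** The *positions* of probe $t$ are the integers $2No+\kappa$, for $o\in O_t$ and $\kappa\in[N]$. The integer $z_t=2Ny_t+k_t$ is a position exactly when $t$ is live.

Let $I_t$ be the number of positions below $z_t$ minus the number above. For $t$ in block $i$, define $g_t=\theta^iI_tw_t$. Given the probe, $g_t$ is determined by $k_t$ and the *rank* of $y_t$. By rank we mean the outcome of comparing $y_t$ with all members of $O_t$, which takes at most $2J+1$ values.

**Tables.** Group the probes of each block into $R/2$ pairs. A *tag* names a pair in the next block, and either is idle or supplies two ranks. We pad the set $E$ of tags with idle tags until its size is a power of two. Then $|E|=O(RJ^2)=o(T)$.

Each probe outside block $H$ has a table $X_t:[N]\to E\times[N]^2$. An entry thus contains a tag and two pointers. If its tag names the pair $(t',t'')$, its *payload* is $-(g_{t'}+g_{t''})$, computed from the ranks and pointers in the entry. The payload is zero if the tag is idle or a rank is invalid.

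All entries are independent and uniform, except that we *plant* $X_t(k_t)=v_t$. If $t$ is the $j$th live probe of its block and $j\le R/2$, then $v_t$ contains the true ranks and pointers of the $j$th pair in the next block. Otherwise, $v_t$ has an idle tag naming the first pair, together with that pair's true pointers.

**Objective.** For each probe $t$ in block $i$ and each of its positions $q=2No+\kappa$, we include the two terms
$$
\Big|\theta^i\big(\langle w_t,x\rangle-q+\tfrac14\big)+\langle p,x\rangle\Big|+\Big|\theta^i\big(\langle w_t,x\rangle-q-\tfrac14\big)-\langle p,x\rangle\Big| . \tag{3}
$$
Here $p$ is the payload of $X_t(\kappa)$, and $p=0$ in block $H$. We add one *starting term*, $|2\langle p_0,x\rangle+\frac12|$, where $p_0=-\sum_{t\le R}g_t$. Let $F$ denote the sum of all terms.

At $x^\circ$, the planted payloads of each block cancel the gradient of the next block. This makes $x^\circ$ a minimizer of $F$, and it forces every near-minimizer to contain the last pointers.

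**Lemma 4.5** (The solution reveals the last pointers). *For large $b$, we can convert $F$ into an instance of (PSVM) with $m$ examples, $n\le\min\{m^\varepsilon,\sqrt T\}$, and $B=O(T^2)\le m^{\gamma/8}$. Each term yields two examples, and the remaining examples depend only on the number of terms. With probability $1-o(1)$, the first $n_0$ coordinates $x$ of the solution satisfy $\operatorname{round}\langle w_t,x\rangle\equiv k_t\pmod{2N}$ for some $t$ in block $H$.*

We prove Lemma 4.5 in Appendix G. We order the examples by decreasing probe index, followed by the starting term and the remaining examples.

### 4.6 Each pass advances one block

For $0\le r\le H-1$, let $\mathcal P_r$ denote the same construction with entries planted only in blocks $1,\dots,r$. The true instance is $\mathcal P_{H-1}$. Generating $\mathcal P_r$ requires only $\mathrm{View}_{(r+1)R}(k)$ and the pointers of the first $r+1$ blocks. By Lemma 4.4, the later pointers are hidden.

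A small memory can depend noticeably on only a few table entries. The oracle can test whether a given entry is one of them. Since the later pointers are hidden even from the oracle, they are unlikely to select these entries.

**Lemma 4.6** (The last planted entries go unnoticed). *Suppose Assumption 4.1 holds. Consider a polynomial-time algorithm with capacity $m^{1-\gamma}$ that makes $H-2$ passes. Condition on the pointers, the output of Lemma 4.4, and the algorithm's random bits. The total variation distance between its final states under $\mathcal P_{H-1}$ and $\mathcal P_{H-2}$ has expectation at most $1/20+o(1)$.*

The solution reveals a pointer of block $H$, while $\mathcal P_{H-2}$ hides these pointers. Theorem 4.2 follows. We prove the lemma and the theorem in Appendix H.

### 4.7 Relation to prior lower bounds

Existing streaming lower bounds for SVMs and related problems place no limit on running time (Assadi et al., 2019; Dagan et al., 2019; Andoni et al., 2020). By Theorem 3.4, no bound of that kind can match Theorem 4.2.

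Our tables follow the pointer chasing method (Nisan and Wigderson, 1993; Guha and McGregor, 2008). Blum (1994) used cryptography to force mistakes on efficient online learners. Our use of the oracle follows the analysis of instance compression by Drucker (2015). The proof calls for an oracle because an efficient program can depend on an entry without knowing which one, as in private information retrieval. Liu and Vaikuntanathan (2016) showed that a statistical zero knowledge oracle exposes such dependence.

## 5 Consequence for safe screening

Safe screening simplifies terms without changing the solution (El Ghaoui et al., 2012; Fercoq et al., 2015). Johnson and Guestrin (2018) observed that screening often has little effect until the problem is nearly solved. In the worst case, a better test cannot remove this limitation.

A *halving screen* is a polynomial-time algorithm whose final state defines a polynomial-time rule for replacing terms of (P) with one of their affine pieces. With probability $1-1/m$, the rule must preserve $x^\star$. It must also replace at least half of the terms for which $r_i(x^\star)\ne0$.

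**Corollary 5.1** (Pass lower bound for screening). *Suppose Assumption 4.1 holds, and fix $\gamma,\varepsilon\in(0,1)$. No halving screen for instances with $n\le m^\varepsilon$ and $B\le m^{\gamma/8}$ has capacity $m^{1-\gamma}$ and makes at most $m^{\gamma/19}$ passes.*

We prove Corollary 5.1 in Appendix I.

## 6 Discussion

Constraints and piecewise linear losses admit the same working set algorithms but different guarantees. For both, small working sets and few passes suffice to find the exact solution. For constraints, the working sets can be chosen efficiently. For losses, under Assumption 4.1, they cannot. In particular, no efficient choice of equivalence regions or progress parameters gives BlitzWS a guarantee like Clarkson's.

Our results have three limitations. First, we do not know how to remove the oracle from Assumption 4.1. Second, the hard instances rely on a worst-case order of examples, and we have not optimized the exponent $\gamma/18$. Third, they require high precision. This last limitation is inherent, since the ellipsoid method solves (P) in $\mathrm{poly}(n,B,\log m)$ passes. Theorem 4.2 indicates that some dependence on the numerical data belongs in any few-pass guarantee for an efficient working set algorithm.

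## Appendix A. Proof of Lemma 3.1

Let $I=\{i:r_i(x^\star)=0\}$. By optimality, there is a $u\in[-1,1]^m$ such that $u_i=\operatorname{sign}r_i(x^\star)$ for $i\notin I$, and $\nabla\psi(x^\star)+\sum_iu_i\nabla r_i=0$. For any such $u$, the convex function $\psi+\sum_iu_ir_i$ is stationary at $x^\star$ and equals $f^\star$ there. This gives the inequality.

Choose the $u$ of smallest norm. Its constraints are linear, so the KKT conditions provide a vector $y$ such that, for $i\in I$, the entry $u_i$ equals $\langle\nabla r_i,y\rangle$ clipped to $[-1,1]$. Take $x^\sharp=x^\star+\tau y$ with $\tau>0$ sufficiently small. ∎

## Appendix B. Proof of Lemma 3.2

For $i\notin W$, define $\rho_i=-2\sigma_ir_i$ and $v_i=(1-\sigma_iu_i)/2\in[0,1]$. For $i\in W$, set both to zero. Let $h=\sum_i(\rho_i)_+$. Then $f=g+h$, and $i$ is a mistake exactly when $v_i>1/2$. By Lemma 3.1,
$$
g(x)+\sum_iv_i\rho_i(x)\ge f^\star\quad\text{for all }x. \tag{4}
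$$
We construct two estimators of $h$. Both use the fact that $m$ affine functions of $O(n)$ variables have $m^{O(n)}$ sign patterns.

**A coarse estimator.** Let $P\in[m,2m)$ be a power of two. Independently draw $\kappa=O(n\log m)$ hash functions $e_j:[m]\to[P]$, each with uniform and pairwise independent values. Define
$$
\chi_i=\max_j\frac P{e_j(i)},\qquad h^\flat(x)=\frac{\max_i\chi_i\,\rho_i(x)_+}{\kappa(1+\log_2P)} .
$$
For fixed $x$, the numerator exceeds $z$ with probability at most $\kappa h(x)/z$, and it never exceeds $Ph(x)$. Integrating over $z$ gives $\mathbb E\,h^\flat(x)\le h(x)$.

Consider a set of $s$ indices. By the second moment inequality, each $e_j$ takes a value at most $\lceil P/s\rceil$ on this set with probability at least $1/2$. In that case, some index in the set has $\chi_i\ge s/2$. With high probability, this holds for every nonempty set of the form $\{i:\rho_i(x)\ge z\}$. The $s$th largest $\rho_i(x)_+$ is then at most $2/s$ times the numerator. Summing over $s$, we obtain
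$$
h^\flat(x)\ge h(x)/\Lambda\quad\text{for all }x,\qquad \Lambda:=2\kappa(1+\log_2P)^2. \tag{5}
$$

**A fine estimator.** Given positive weights $q_i$ with sum $\bar q$, draw indices $i_1,\dots,i_s$ independently in proportion to $q$. Define
$$
\hat h(x)=\frac{\bar q}s\sum_{j=1}^s\frac{\rho_{i_j}(x)_+}{q_{i_j}} .
$$
Then $\mathbb E\,\hat h(x)=h(x)$. Take $s=O(n\log m\cdot(\bar q\Lambda/\eta)^2)$. By Hoeffding's inequality and a union bound, with high probability the sample estimates the $q$-weight of every set $\{i:\rho_i(x)>zq_i\}$ to within $\eta/(2\Lambda)$. Integrating over $z\in[0,h(x)]$ gives
$$
\hat h(x)\ge\sum_i\min\{\rho_i(x)_+,\,q_ih(x)\}-\frac\eta{2\Lambda}h(x)\quad\text{for all }x. \tag{6}
$$

**The procedure.** We compute points $x_t$ for $t=1,\dots,t_0$, where $t_0=\lceil5(n+1)\Lambda/\eta\rceil$. Write $y_{it}=\rho_i(x_t)/h(x_t)$, so that $\sum_i(y_{it})_+=1$.

In round $t$, let $q_{it}$ be the smallest integer power of two that is at least $1/m$ and at least every $y_{it'}$ with $t'<t$. Then $\sum_iq_{it}\le2t$. Using these weights, we draw both estimators and minimize
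$$
g+(1-2\eta)\hat h+\eta h^\flat. \tag{7}
$$
Replacing $h^\flat$ with a nonnegative variable that upper bounds it gives $m$ linear constraints in $n+1$ variables. Since $g$ is strongly convex, Theorem 2.1 applies.

At $x^\star$, the last two terms of (7) have total expectation at most $(1-\eta)h(x^\star)$. By Markov's inequality, the minimum of (7) is at most $f^\star$ with probability at least $\eta$. We run $O(\log m)$ independent trials during the same passes and take $x_t$ from the trial with the smallest minimum. With high probability, this minimum is at most $f^\star$, and (5) and (6) hold in all trials.

If $h(x_t)=0$, then $f(x_t)=g(x_t)\le f^\star$, and we return $x_t=x^\star$. If this never happens, we return the distribution
$$
\pi_i\propto\sum_to_{it},\qquad o_{it}=\min\{(y_{it})_+,\,q_{it}\}.
$$

**Correctness.** The value of (7) at $x_t$ is at most $f^\star$. Combining this with (4), (5), and (6), and dividing by $h(x_t)$, we have
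$$
(1-2\eta)\sum_io_{it}+\frac\eta{2\Lambda}\le\sum_iv_iy_{it}. \tag{8}
$$
In particular, the right side is nonnegative. Its positive terms sum to at most 1, so $\sum_iv_i|y_{it}|\le2$.

The $t_0$ vectors $(v_iy_{it})_{i\le m}$ span a space of dimension at most $n+1$. Choose from among them a basis of maximum volume. By Cramer's rule, each vector is a combination of the basis with coefficients in $[-1,1]$. Hence
$$
\sum_iv_i\max_t|y_{it}|\le2(n+1). \tag{9}
$$

Next, $y_{it}\le o_{it}+(y_{it}-q_{it})_+$. Because $q_{it}$ is positive and at least every earlier $y_{it'}$, we have $\sum_t(y_{it}-q_{it})_+\le\max_t|y_{it}|$. Summing (8) over $t$ and applying (9) gives
$$
\sum_i\big(v_i-(1-2\eta)\big)\sum_to_{it}\ \ge\ \frac{t_0\eta}{2\Lambda}-2(n+1)\ >\ 0 .
$$
Thus $\pi$ is well defined, and $\mathbb E_\pi[1-v_i]<2\eta$. By Markov's inequality, $v_i\le1/2$ with probability less than $4\eta$.

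**Resources.** There are $t_0=O(n^2\log^3m)$ rounds of $O(n\log m)$ passes each. We store the points $x_t$, the values $h(x_t)$, and the current samples and hash functions.

Since the $q_{it}$ are rounded, the coefficients in (7) have $O(B+\log m)$ bits in every round. Each $x_t$ minimizes a quadratic on an affine subspace defined by such coefficients. It therefore has $\mathrm{poly}(n)(B+\log m)$ bits, regardless of $t$. ∎

## Appendix C. Proof of Lemma 3.3

Let $d=n+1$. Consider the arrangement formed by the $s$ sampled hyperplanes and the $d$ coordinate hyperplanes. Its closed faces are pointed cones. Fix one extreme ray of each nonzero face. For each chain of nonzero faces, include the cone spanned by their chosen rays.

These cones cover $\mathbb R^d$. Given a nonzero point, take the smallest face containing it, and subtract the largest multiple of that face's ray that keeps the point in the face. The remainder lies in a proper face. Repeating until we reach zero produces a chain whose cone contains the point.

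Every chain is part of a complete flag $\{0\}=F_0\subset F_1\subset\dots\subset F_d$. The span of $F_{j-1}$ is the intersection of the span of $F_j$ with one of the $s+d$ hyperplanes. Given the spans and $F_{j-1}$, there are two choices for $F_j$. Hence there are at most $(2(s+d))^d$ flags and at most $(4(s+d))^d$ chains.

Each cone lies in one face, so no sampled term crosses it. The set of terms that cross a cone is determined by the sign patterns of its at most $d$ generators, so there are $m^{O(n^2)}$ possible sets. The sample misses a given subset of $U$ of size greater than $\nu|U|$ with probability at most $e^{-\nu s}$. A union bound completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

We assume all high probability events hold. This is justified by a union bound, since the iteration count below is polynomial in $m$.

**Working set size.** Counting crossings in (2) gives
$$
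|U_{\ell+1}|\le2m^\zeta\nu|U_\ell|=m^{-1/(L+1)}|U_\ell| .
$$
Hence $|W|\le m^{1/(L+1)}\le m^\delta$.

**Progress.** Step 5 maintains $|V_\ell|\ge|A_\ell|/m^\zeta$. Thus each term of $U_\ell\setminus U_{\ell+1}$ crosses at most half of $V_\ell$. A cone that is not crossed endorses at least one sign, so at least a quarter of $V_\ell$ endorses $\sigma_i$. The average candidate therefore endorses at least $1/4$ of the drawn signs. It follows that step 4 deletes at least $1/8$ of $V_\ell$.

**Survival.** The set chosen in step 3 has probability at least $1/L$. Each drawn term is therefore a mistake, except with probability $4\eta L=1/25$. With high probability, at most $1/8$ of the drawn terms are not mistakes. A candidate containing $(x^\sharp,1)$ endorses no mistake, so it survives, and $V_\ell$ never becomes empty.

**Passes.** Each build creates $m^{O(n)}$ candidates. Between two builds of a level, that level is chosen $O(n\log m)$ times, and its snapshot changes $O(n/\zeta)=O(n)$ times. By induction, level $\ell$ is built $O(n^\ell)$ times. The algorithm must therefore stop within $O(n^L\log m)$ iterations. Each iteration takes $O(n^3\log^4m)$ passes, including the $O(L)$ passes for steps 3 and 5.

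**Capacity.** Each level stores a sample of $O(m^\delta n^2\log m)$ terms, a list of $O(n\log^2m)$ drawn terms with signs, and the point in this list at which its snapshot was taken. These determine $V_\ell$, $A_\ell$, the test (2), and the votes. Adding $W$ and the memory for Lemma 3.2 gives the stated capacity. ∎

## Appendix E. Proof of Lemma 4.3

Let $M_1=2M$. While $M_j>36\lambda^2$, choose a prime $Q_j\in[\sqrt{M_j},2\sqrt{M_j}]$ and set $M_{j+1}=3\lambda\sqrt{M_j}$. Each step takes the square root of $M_j/(9\lambda^2)$, so the process ends after $h=O(\log\lambda)$ steps. Note that every $Q_j$ exceeds $\lambda$.

We identify $\mathbb F_Q$ with $\{0,\dots,Q-1\}$. The key is $\omega=(\omega_1,\dots,\omega_h)$, where $\omega_j=s_j+Q_js_j'$ for independent uniform vectors $s_j,s_j'\in\mathbb F_{Q_j}^\lambda$.

To encrypt, set $\mu_1=\mu+M$. For $j=1,\dots,h$, draw a uniform $a_j\in\mathbb F_{Q_j}^\lambda$ and noise terms $e_j,e_j'$. Divide with remainder over the integers:
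$$
\mu_j+\langle a_j,\omega_j\rangle+e_j+Q_je_j'=Q_j^2\,\mu_{j+1}+o_j,\qquad0\le o_j<Q_j^2. \tag{10}
$$
If $0\le\mu_j<M_j$, then $0\le\mu_{j+1}<\lambda Q_j+2\le M_{j+1}$. In particular, $\mu_{h+1}<36\lambda^2$. With $P_j=\prod_{i<j}Q_i^2$, we output
$$
c=-(P_ja_j)_{j\le h},\qquad Z=\Big\{-M+\sum_{j\le h}P_jo_j+P_{h+1}\kappa\ :\ \kappa=0,\dots,36\lambda^2-1\Big\}.
$$

When the noise vanishes, multiplying (10) by $P_j$ and summing over $j$ proves part 1. Part 2 holds because $\sum_j\log Q_j=O(\log M+h\log\lambda)$.

For part 3, the two base-$Q_j$ digits of $o_j$ are
$$
\big(\mu_j+\langle a_j,s_j\rangle+e_j\big)\bmod Q_j
\quad\text{and}\quad
\Big(\Big\lfloor\frac{\mu_j+\langle a_j,s_j\rangle+e_j}{Q_j}\Big\rfloor+\langle a_j,s_j'\rangle+e_j'\Big)\bmod Q_j .
$$
Consider $j=h$ in all ciphertexts at once. The secret $s_h'$ appears only in the second digit, through LPN samples. By Assumption 4.1, we may replace this digit with a uniform one. The secret $s_h$ then appears only in the first digit, which we replace in the same way.

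The ciphertexts no longer depend on $\mu_h$, so we may repeat the argument for $j=h-1,\dots,1$. At the end, the ciphertexts are independent of the messages. ∎

## Appendix F. Proof of Lemma 4.4

We construct samplers for $b^\ell$ pointers by induction on $\ell\le D$. The error in part 2 will be at most $\ell/(100D)$, and the bit length will be $O(b^\ell\log\lambda)$. For $\ell=0$, take $x^\circ=k_1$, $w_1=1$, $y_1=0$, and $O_1=\{0\}$.

**Construction.** Suppose we have a sampler with dimension $n'$ and bit length $\beta'\ge\log_2N$. Split the pointers into $b$ consecutive groups. Run an independent copy of the sampler on each group, obtaining points $x^{(1)},\dots,x^{(b)}$.

Let $\Theta$ be the smallest power of two exceeding $200DNn'4^{\beta'}$. Draw independent keys $\omega^{(1)},\dots,\omega^{(b)}$ from Lemma 4.3 with $M=\Theta^b$. Define
$$
x^\circ=\Big(\sum_{j=1}^b\Theta^{-j}x^{(j)},\ \omega^{(1)},\dots,\omega^{(b)}\Big).
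$$

Consider a probe $(w,O)$ of copy $i$, with associated integer $y$. By the choice of $\Theta$, the number
$$
\mu=\frac1{2N}\sum_{j<i}\Theta^{i-j}\langle w,x^{(j)}\rangle
$$
is an integer of magnitude less than $M$. Encrypt it under $\omega^{(i)}$ to obtain $(c,Z)$.

The new vector $\tilde w$ equals $\Theta^iw$ on the first $n'$ coordinates, $-2Nc$ on the coordinates of $\omega^{(i)}$, and zero elsewhere. The new list is $O+Z$. The new integer is $\tilde y=y+\mu-\langle c,\omega^{(i)}\rangle$.

**Parts 1–3.** We have
$$
\langle\tilde w,x^\circ\rangle=\langle w,x^{(i)}\rangle+2N(\tilde y-y)+\sum_{j>i}\Theta^{i-j}\langle w,x^{(j)}\rangle .
$$
The last sum has magnitude at most $1/(100D)$, which proves part 2.

Each step adds $O(b\lambda\log\lambda)$ coordinates, multiplies the list size by at most $36\lambda^2$, and multiplies the bit length by $O(b)$. This proves part 1.

Each final probe involves $D$ encryptions of its own, and it is live if their $O(\log\lambda)$ noise terms vanish. These events are independent across probes and have probability $1-O(1/\log\lambda)$. This proves part 3.

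**Part 4.** Let copy $i$ contain probe $r$, taking $i=1$ if $r=0$. For $j>i$, the key $\omega^{(j)}$ affects the view only through ciphertexts. By Lemma 4.3, we may replace all messages under these keys with zero.

The modified view can be generated efficiently from three independent ingredients:

- the complete outputs of the copies $j<i$;
- the probes of copy $i$, with its integers up to probe $r$;
- the probes of the copies $j>i$.

In particular, the messages under $\omega^{(i)}$ do not involve $x^{(i)}$. The first ingredient has the same distribution under $k$ and $k'$. The other two are indistinguishable by induction, replacing one copy at a time. ∎

## Appendix G. Proof of Lemma 4.5

By Lemma 4.4, Hoeffding's inequality, and the choice $R\ge10\ln T$, every block has at least $R/2$ live probes with probability $1-o(1)$. We assume this event.

**The point $x^\circ$ minimizes $F$.** By the choice of $\theta$, every payload $p$ in block $i$ satisfies $|\langle p,x^\circ\rangle|\le\theta^i/100$. Consider the two affine functions in (3) at $x^\circ$.

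- If $q<z_t$, both are positive, and (3) has gradient $2\theta^iw_t$.
- If $q>z_t$, both are negative, and the gradient is $-2\theta^iw_t$.
- If $q=z_t$, the first is positive and the second is negative. The gradient is $2p$, where $p$ is the payload of $v_t$.

Thus probe $t$ contributes $2g_t$, plus twice its planted payload if it is live. The planted payloads of the live probes in each block sum to $-\sum g_t$, with the sum taken over the next block. The affine function in the starting term is positive at $x^\circ$, so this term contributes $2p_0$, which cancels block 1. Hence $\nabla F(x^\circ)=0$.

Write $F=\sum_{j=1}^{m_0}|r_j|$, where $r_j(x)=\langle a_j,x\rangle+c_j$. Let $\sigma_j=\operatorname{sign}r_j(x^\circ)$ and $F^\circ=F(x^\circ)$. We have shown that $\sum_j\sigma_ja_j=0$, and so $\sum_j\sigma_jc_j=F^\circ$. It follows that
$$
F(x)-F^\circ=\sum_j\big(|r_j(x)|-\sigma_jr_j(x)\big).
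$$
All summands are nonnegative. Keeping only the two at position $z_t$, for a live probe $t$ in block $H$, gives
$$
F(x)-F^\circ\ge2\theta^H\Big(|\langle w_t,x\rangle-z_t|-\tfrac14\Big). \tag{11}
$$

**Conversion to hinge losses.** The choice of $\theta$ ensures that $|c_j|\le1$ and $|r_j(x^\circ)|\le1$. In particular, $0\le F^\circ\le m_0$. Introduce one more coordinate $\xi$, and define
$$
G(x,\xi)=\sum_j\sum_\pm\Big(1-\xi\pm\big(\langle a_j,x\rangle+c_j\xi\big)\Big)_++(m_0+1)(1+\xi)_++(m_0+2)(1-\xi)_+ .
$$
This is a sum of $4m_0+3$ hinge losses, and $G(x,1)=F(x)+2(m_0+1)$. Let $G^\circ=G(x^\circ,1)$.

For each $j$, lower bound the two losses by the affine function with sign $\sigma_j$. Also use $(1+\xi)_+\ge1+\xi$. This gives
$$
G(x,\xi)\ge G^\circ-(F^\circ+1)(1-\xi)+(m_0+2)(1-\xi)_+\ge G^\circ+|1-\xi| .
$$
Since $G$ is $9m_0$-Lipschitz in $\xi$, we obtain $F(x)-F^\circ\le10m_0\big(G(x,\xi)-G^\circ\big)$.

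Let $C$ be the smallest power of two exceeding $10m_0(n_04^\beta+1)\theta^{-H}$. Comparing with $(x^\circ,1)$, the minimizer of $\frac12\|(x,\xi)\|^2+CG(x,\xi)$ satisfies $G-G^\circ\le(n_04^\beta+1)/(2C)$. Hence $F(x)-F^\circ<\theta^H/2$. By (11), $\langle w_t,x\rangle$ rounds to $z_t$, which is congruent to $k_t$ modulo $2N$.

**Size.** The number of examples is at most $8TJN+7=O(mJ/T)$. We pad it to $m$ with zero vectors. The dimension is $n_0+1\le b^2\le T^{\varepsilon/2}$. The bit length is $O(H\beta)=O(T^2)$, which is at most $m^{\gamma/8}$ for large $b$. ∎

## Appendix H. Proof of Lemma 4.6 and Theorem 4.2

For large $b$, the algorithm's state has at most $S=m^{1-\gamma}T^3\le N/T^{12}$ bits. Let $Y$ denote the variables on which Lemma 4.6 conditions. Given $Y$, the algorithm is deterministic and the tables are independent.

The *transcript* $\Pi_r$ records the state after each probe's examples, and at the end of each pass, for the first $r$ passes. Each state recorded for probe $t$ is a function of $X_t$ and the preceding transcript. This remains true when examples keep private records. Therefore, the tables that produce a transcript $\pi$ form a product set $\prod_t\mathcal R_t(\pi)$.

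Write $\mathrm{TV}$ for total variation distance, and define
$$
d_r=\max_{r\le q\le H-1}\mathrm{TV}\big(\Pi_r\text{ under }\mathcal P_q,\ \Pi_r\text{ under }\mathcal P_r\big).
$$
We have $d_0=0$, and we must bound $\mathbb E_Y\,d_{H-2}$.

**Step 1: a recurrence.** Fix $Y$ and $r\le H-3$. Call a probe *late* if it belongs to one of the blocks $r+2,\dots,H-1$. Let $\Pi'$ be the transcript up to the end of block $r+2$ in pass $r+1$.

For late $t$, with $X_t$ uniform, define
$$
L_t(\pi)=\frac{\Pr[X_t\in\mathcal R_t(\pi)\mid X_t(k_t)=v_t]}{\Pr[X_t\in\mathcal R_t(\pi)]}.
$$
Because blocks appear in decreasing order, $L_t(\Pi_{r+1})$ depends only on $\Pi'$.

For $q\ge r+1$, the likelihood ratio of $\Pi_{r+1}$ under $\mathcal P_q$, relative to $\mathcal P_{r+1}$, is the product of $L_t$ over blocks $r+2,\dots,q$. Since $(1-\prod_tL_t)_+\le\sum_t(1-L_t)_+$, we have
$$
d_{r+1}\le\mathbb E_{\mathcal P_{r+1}}\Phi(\Pi'),\qquad\Phi=\min\Big\{1,\sum_{t\text{ late}}(1-L_t)_+\Big\}.
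$$

The late tables are unplanted under both $\mathcal P_r$ and $\mathcal P_{r+1}$. Given $\Pi_r$, they are independent and uniform on the sets $\mathcal R_t(\Pi_r)$. The conditional distribution of $\Pi'$ is therefore the same in both cases, and changing the measure to $\mathcal P_r$ costs at most $d_r$.

For an index $\kappa$ and a value $v$, define
$$
\Delta_{r,t}(\kappa,v)=\mathrm{TV}\big(\Pi'\text{ under }\mathcal P_r,\ \Pi'\text{ under }\mathcal P_r\text{ given }X_t(\kappa)=v\big).
$$
Then $\mathbb E_{\mathcal P_r}(1-L_t)_+=\Delta_{r,t}(k_t,v_t)$. We conclude that
$$
d_{r+1}\le d_r+\sum_{t\text{ late}}\Delta_{r,t}(k_t,v_t). \tag{12}
$$

**Step 2: few entries matter.** Given the other tables, $\Pi'$ is determined by the at most $T$ states recorded for probe $t$. Since the tables are independent, $I(X_t;\Pi')\le TS$.

The entries of $X_t$ are also independent, so $\sum_\kappa I(X_t(\kappa);\Pi')\le TS$. By Pinsker's inequality, for uniform $\kappa$ and $v$,
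$$
\mathbb E\,\Delta_{r,t}(\kappa,v)^2\le TS/N\le T^{-11}. \tag{13}
$$

**Step 3: the planted entry is unlikely to matter.** Let $\alpha=1/(20T^2)$. The two distributions defining $\Delta_{r,t}(\kappa,v)$ have polynomial-size sampling circuits. This is where we use the algorithm's running time. The circuits can be built from $\kappa$, $v$, the algorithm's random bits, $\mathrm{View}_{(r+1)R}$, and the pointers of the first $r+1$ blocks.

Take $\lceil10/\alpha^2\rceil$ independent copies of each distribution. If $\Delta_{r,t}(\kappa,v)\ge\alpha$, Hoeffding's inequality shows that the products are at distance at least $1-2e^{-5}$. If $\Delta_{r,t}(\kappa,v)\le\alpha^2/100$, they are at distance less than $1/3$. The oracle separates these two cases.

Consider the following test, which receives a view and the pointers $k$. For each tag $\tau\in E$, naming a pair $(t',t'')$, it queries the oracle with $\kappa=k_t$ and $v=(\tau,k_{t'},k_{t''})$. It accepts if any answer is "far."

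Suppose the view was generated from $k$. One of the queried values is $v_t$, so the test accepts whenever $\Delta_{r,t}(k_t,v_t)\ge\alpha$.

Suppose instead that the view was generated from pointers that agree with $k$ on the first $r+1$ blocks and are fresh elsewhere. Then $k_t$, $k_{t'}$, and $k_{t''}$ are uniform and independent of the function $\Delta_{r,t}$. By (13), Markov's inequality, and a union bound over tags, the test accepts with probability at most
$$
|E|\cdot10^4\alpha^{-4}T^{-11}=O(|E|\,T^{-3})=o(T^{-2}).
$$

By part 4 of Lemma 4.4, the two acceptance probabilities differ negligibly. Hence $\mathbb E_Y\,\Delta_{r,t}(k_t,v_t)\le\alpha+o(T^{-2})$. Summing (12) over at most $T^2$ pairs $(r,t)$ gives $\mathbb E_Y\,d_{H-2}\le1/20+o(1)$. This proves Lemma 4.6.

**Proof of Theorem 4.2.** Suppose such an algorithm exists. For large $b$, we have $m^{\gamma/18}\le H-2$, so we may assume that it makes exactly $H-2$ passes.

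Let $\mathcal E$ be the event that its output satisfies $\operatorname{round}\langle w_t,x\rangle\equiv k_t\pmod{2N}$ for some $t$ in block $H$. By Lemma 4.5, $\mathcal E$ has probability at least $2/3-o(1)$ under $\mathcal P_{H-1}$. By Lemma 4.6, it has probability at least $1/2$ under $\mathcal P_{H-2}$.

However, $\mathcal P_{H-2}$ can be generated from $\mathrm{View}_{(H-1)R}(k)$ and the pointers of the first $H-1$ blocks. By part 4 of Lemma 4.4, generating this view with fresh pointers in block $H$ changes the probability of $\mathcal E$ negligibly. After this change, the probability is at most $R/N=o(1)$. This is a contradiction. ∎

## Appendix I. Proof of Corollary 5.1

Suppose such a screen exists. By decreasing $\varepsilon$, we may assume $\varepsilon\le1-\gamma$. Apply the screen $\lceil\log_2m\rceil+1$ times. Each run sees the terms as simplified by the earlier rules, which we keep in memory.

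With probability $1-o(1)$, the resulting problem has solution $x^\star$, and every term that still has two pieces satisfies $r_i(x^\star)=0$. In one more pass, we sum the affine parts to obtain $\psi$, and we collect a basis of the equations $r_i(x)=0$. The objective equals $\psi$ on the affine subspace defined by these equations. Therefore, $x^\star$ is the minimizer of $\psi$ on this subspace, which we can compute in polynomial time.

This solves (PSVM) with capacity $O(m^{1-\gamma}\log m)$ in $O(m^{\gamma/19}\log m)$ passes. For any $\gamma'\in(18\gamma/19,\gamma)$, this contradicts Theorem 4.2 with $\gamma'$ in place of $\gamma$. ∎
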